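# On the Number of Neurons for Maximum Norm Approximation with Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recurrent networks can approximate every bounded mapping on unary sequences in the maximum norm. We examine how many neurons are needed for accuracy $\epsilon$.

For piecewise linear and for bounded smooth activation functions the number is asymptotically $\log_2(1/\epsilon)/c$, where $c$ is the exponential growth rate of the number of zeros of a feedforward network. With $p$ linear pieces, one neuron can divide the error by $p$. For a squashing function the best factor is only $2\sqrt{p-O(1)}$. A rectifier neuron yields strictly less than one bit, which also improves the bounds on the number of activation patterns of deep networks. For fixed encoding dimension $l$, the optimal number of rectifier neurons is asymptotically $(l!/(2\epsilon))^{1/l}$.

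For the standard sigmoidal function, logarithmic size is nearly optimal unless the weights are extremely large. Its optimality for arbitrary weights is equivalent to a single exponential bound for fewnomial systems.

**Keywords:** Recurrent neural networks, maximum norm, number of neurons, linear regions, fewnomials

## 1 Introduction

A recurrent network which reads unary sequences is a generator of time series: the input only advances the clock, and the output is determined by the weights and the initial context. Hammer [8](Theorem 5) has shown that such a generator can follow every sequence in $[0,1]$ forever, with error at most $\epsilon$. Her network has no hidden layer, one linear output, an arbitrary continuous squashing activation, and about $1/\epsilon$ neurons. Here we ask for the optimal number of neurons, that is, for the number of bits of accuracy which one neuron can contribute.

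It is easy to get down to $O(\log(1/\epsilon))$ neurons. One applies Hammer's network for accuracy $1/4$ to the target, a second copy to the rescaled error, and so on. This even keeps the weights bounded. It is less clear whether coupled neurons with large weights can do better, and how the activation function enters.

We show that the answer is given by a static quantity, the *folding capacity* $c(\sigma)$ of the activation function $\sigma$. Roughly, $n$ neurons in a feedforward network can map $2^{c(\sigma)n}$ small open sets onto the same open set, and no more. The least number $N_\sigma(\epsilon)$ of neurons satisfies
$$\frac{\log_2(1/\epsilon)}{N_\sigma(\epsilon)}\longrightarrow c(\sigma)\qquad(\epsilon\to0).$$
The lower bound on $N_\sigma$ allows all weights to depend on the target. The construction changes only the initial context.

This formula has some unexpected consequences. A neuron with $p$ linear pieces can be in $p$ regimes, but a monotonous neuron can use at most $2\sqrt{p-1}$ of them on average, and this is asymptotically sharp. A rectifier neuron cannot even make full use of its two regimes. For the standard sigmoidal function we obtain nearly matching bounds under a very mild restriction on the weights. We do not settle the case of unrestricted weights, but we prove that it is equivalent to an open problem of real algebraic geometry.

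Several ideas come from earlier work. Folding is the standard way of constructing feedforward networks with many linear regions [17, 18]. Orbits are obtained by the backward choice of preimages, as in [8] and in the anti-integrable limit [2]. Sign counting for recurrent networks appears in [12], entropy is related to network size in [6], and Khovanskii's bound is applied to sigmoidal networks in [10]. In [1] a fixed recurrent network reaches any accuracy by running longer. This is not possible here, since an output is due at every step.

Section 2 contains the definitions. Section 3 proves the formula. Sections 4 and 5 deal with piecewise linear functions and with the standard sigmoidal function, and a discussion follows.

## 2 Definition

Logarithms have base 2. An activation function $\sigma:\mathbb R\to\mathbb R$ is continuous and not affine, and it acts on vectors componentwise. It is a **squashing function** if it is nondecreasing with limits 0 and 1. It has **$p$ pieces** if $p-1$ breakpoints divide $\mathbb R$ into intervals on which it is affine. Examples are the rectifier $x_+=\max(x,0)$ and the semilinear function $\min(x_+,1)$. The standard sigmoidal function is $\operatorname{sgd}(x)=(1+e^{-x})^{-1}$.

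We identify a mapping $f:\{1\}^*\to[0,1]$ with the sequence $f(0),f(1),\dots$ of its values. The constant input is absorbed in the biases.

**Definition 1** *A **recurrent network** with $N$ neurons has the states*
$$x_0=y\in\mathbb R^N,\qquad x_{t+1}=\sigma(Wx_t+\theta),$$
*and outputs $a\cdot x_t+a_0$ on the sequence of length $t$. $N_\sigma(\epsilon)$ is the least $N$ such that for every $f:\{1\}^*\to[0,1]$ some such network satisfies $|a\cdot x_t+a_0-f(t)|\le\epsilon$ for all $t\ge0$.*

**Definition 2** *A **layered system** with $n=n_1+\dots+n_L$ neurons consists of layers*
$$v_0(u)=u\in\mathbb R^d,\qquad v_k(u)=\sigma(W_kv_{k-1}(u)+\theta_k)\in\mathbb R^{n_k}\quad(1\le k\le L)$$
*and a mapping $\Phi:\mathbb R^d\to\mathbb R^d$. Each component $\Phi_j$ is an affine function of one layer $v_{k(j)}$ with $k(j)\ge1$.*

*A zero of $\Phi$ is **open** if the image of each of its neighborhoods is a neighborhood of $0$. The **folding capacity** $c(\sigma)\in[0,\infty]$ is the supremum of $(\log M)/n$ over all systems with $n$ neurons and at least $M$ open zeros.*

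The argument of $\sigma$ in a neuron is its **net input**. A zero is **regular** if $\sigma$ is continuously differentiable near all net inputs at this zero and the Jacobian of $\Phi$ is invertible. Regular zeros are open, and they persist under small $C^1$ perturbations. We write $c^*(\sigma)\le c(\sigma)$ for the supremum which counts regular zeros only.

If $\sigma$ has $p$ pieces, a **pattern** assigns one piece to every neuron. Replacing $\sigma$ by the assigned affine functions gives the **affine formulas** of the pattern. A pattern is **attained** at $u$ if every net input lies in the interior of its piece. Different regular zeros attain different patterns, hence $c^*(\sigma)\le\log p$.

We use the following bound from [3]. Consider a real variety of dimension $q$ in $\mathbb R^k$ which is defined by polynomials of degree at most $D$. On this variety, $s$ polynomials of degree at most $D$ take at most
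$$(4s+1)^q(2D)^k\tag{1}$$
different sign vectors.

## 3 Accuracy and folding capacity

First we turn a layered system into a recurrent network which visits the zeros in any prescribed order. No additional neurons are needed, because all layers work simultaneously on different time steps.

**Lemma 3** *Assume a layered system with $n$ neurons has open zeros $z_1,\dots,z_M$, and let $\eta>0$. Then there exist recurrent weights and biases for $n$ neurons and an affine mapping $U:\mathbb R^n\to\mathbb R^d$ with the following property. For every sequence of indices $i_0,i_1,\dots$ some initial context gives $|U(x_t)-z_{i_t}|\le\eta$ for all $t\ge0$.*

**Proof:** Let $B_i$ be the closed ball of radius $\eta$ around $z_i$, and fix a cube which contains all these balls. Since the zeros are open, we can choose $K$ such that every $K\Phi(B_i)$ contains this cube. Extend the index sequence arbitrarily to $t\ge-L$. We need points $u_t\in B_{i_t}$ whose components satisfy
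$$u^{(j)}_{t+k(j)}=K\Phi_j(u_t)\qquad(1\le j\le d,\ t\ge-L).\tag{2}$$
For a given $T$, put $u_t=z_{i_t}$ for $t>T$. Then choose $u_T,u_{T-1},\dots,u_{-L}$ one after the other according to (2). This is possible because the left sides form a point of the cube which is already known. By compactness, (2) has a solution for all $t$ simultaneously.

Define $x_t=(v_1(u_{t-1}),\dots,v_L(u_{t-L}))$. By (2), $u_t=U(x_t)$ for a fixed affine mapping $U$. The first block of $x_{t+1}$ is $\sigma(W_1U(x_t)+\theta_1)$. For $k>1$, block $k$ of $x_{t+1}$ is computed from block $k-1$ of $x_t$ with $W_k$ and $\theta_k$. Hence the $x_t$ are the states of a recurrent network. □

The zeros may be distributed very unevenly, whereas the linear output has to fill an interval. The next lemma shows that many copies of the system compensate for this at a negligible cost. It combines random subset sums, compare [15], with a doubling argument in the manner of [7].

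**Lemma 4** *Fix different numbers $a_1,\dots,a_M\in[0,1]$, $M\ge2$. For every $m\ge2$ there exist $m'=m+O(\log m)$ and real weights $w_0,\dots,w_{m'}$ such that every number in $[0,1]$ has distance at most $M^{-m}/4$ from some sum $w_0+\sum_{j=1}^{m'}w_ja_{i_j}$.*

**Proof:** Let $\gamma$ be the least distance between two of the $a_i$, and put $\delta=\gamma M^{-m}/4$. We first work modulo 1.

Choose $w_1,\dots,w_m$ independently and uniformly in $[0,1]$. The sums $\sum_{j\le m}w_ja_{i_j}$ for two different index tuples have distance at most $\delta$ with probability at most $2\delta/\gamma=M^{-m}/2$. Hence for some choice of the weights at least half of the sums have distance more than $\delta$ from all others. The arcs of length $\delta$ centered at these sums form a set $A$ of measure $|A|\ge\gamma/8$.

For uniform $\tau\in[0,1]$ the complement of $A\cup(A+\tau)$ has expected measure $(1-|A|)^2$. So one suitable translation squares the measure of the complement or reduces it further. After $r=O(\log m)$ such steps this measure is below $\delta$. Consequently every target has distance at most $\delta$, modulo 1, from a number
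$$\sum_{j\le m}w_ja_{i_j}+\sum_{j\le r}e_j\tau_j\in[0,m+r],\qquad e_j\in\{0,1\}.$$
The remaining integer correction is a constant plus a binary number with $O(\log m)$ digits. Finally, each of these digits and each $e_j$ can be written as an affine function of a further variable $a_i$ with $i\in\{1,2\}$. □

**Theorem 5** *Every activation function satisfies*
$$\liminf_{\epsilon\to0}\frac{\log(1/\epsilon)}{N_\sigma(\epsilon)}\ge c(\sigma).$$
*This is achieved by networks in which only the initial context depends on the target.*

**Proof:** Take a system with $n$ neurons and $M\ge2$ open zeros. Some affine functional maps these zeros to different numbers in $[0,1]$. Run $m'$ independent copies of the network of Lemma 3, and combine the values of this functional with the weights of Lemma 4.

At every time each copy may select any zero. For small $\eta$, every target is therefore approximated with error at most $M^{-m}$ by $n(m+O(\log m))$ neurons. Let $m\to\infty$ and take the supremum over all systems. □

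**Corollary 6** *Every continuous squashing function satisfies $c(\sigma)\ge\frac12\log3$. In particular, $1.27\log(1/\epsilon)$ neurons are sufficient for small $\epsilon$.*

**Proof:** Choose a value $v\in(0,1)$ which $\sigma$ takes at exactly one point $u_0$, and put $s(u)=\sigma(u_0+u)-v$. Choose $\delta>0$ with $|s(\pm\delta)|<\min(v,1-v)/4$. For large $K$, the function $2s(u)-s(Ku)$ has the signs $-,+,-,+$ at $-\infty,-\delta,\delta,\infty$. It has only countably many local extreme values. Subtracting a small constant different from these gives three open zeros with two neurons. □

For the converse we have to recover many zeros from a network which produces many sequences. In the piecewise linear case they are found at the vertices of the linear regions.

**Lemma 7** *Assume $\sigma$ has $p$ pieces. A feedforward network with $L$ layers of width $N$, connections between consecutive layers only, and arbitrary input dimension attains at most*
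$$R_L=(2e(p-1)L)^N\,2^{c^*(\sigma)NL}$$
*patterns.*

**Proof:** We may assume that the net input of the first layer is $u+\theta_1$ with arbitrary $u\in\mathbb R^N$, since this can only add patterns. Attained patterns survive small changes of the biases.

In the affine formulas of a pattern, the constant terms of the net inputs depend on the biases through an invertible triangular affine mapping. After a small change of the biases we can therefore assume the following: whenever some equations "net input = breakpoint" for different neurons are simultaneously solvable under the formulas of a pattern, their linear parts are independent.

The inputs which attain a given pattern form an open polyhedron, its region. Because of the first layer, the closure contains no line, so it has a vertex. At a vertex exactly $N$ net inputs are breakpoints. Hence a vertex belongs to at most $2^N$ closed regions. There are at most
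$$\binom{NL}{N}(p-1)^N\le(e(p-1)L)^N$$
choices for these $N$ neurons and their breakpoints.

Fix one choice. Delete the $N$ neurons and replace their outputs by the corresponding constants. A deleted neuron in the first layer fixes one input coordinate. A deleted neuron in layer $k>1$ contributes the equation "net input = breakpoint", which is affine in layer $k-1$. If no input coordinate remains, there is at most one vertex. Otherwise we have obtained a layered system with at most $NL$ neurons.

Every vertex of the chosen type is a zero of this system, and none of the remaining net inputs is a breakpoint. By induction over the layers, the linearized equations have the same kernel before and after the deletion. So the zero is regular, and there are at most $2^{c^*(\sigma)NL}$ such vertices. □

**Theorem 8** *Assume $\sigma$ has finitely many pieces, or $\sigma$ is bounded and infinitely differentiable. Then $c(\sigma)=c^*(\sigma)$. If $N$ neurons are sufficient for accuracy $\epsilon<1/2$, then*
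$$N\,c(\sigma)\ge\log\frac1{2\epsilon}.$$
*Consequently $\log(1/\epsilon)/N_\sigma(\epsilon)\to c(\sigma)$ for $\epsilon\to0$.*

**Proof:** Put $M=\lceil1/(2\epsilon)\rceil$. It is sufficient to show $\log M\le Nc^*(\sigma)$, because all assertions then follow with Theorem 5. We consider targets with values in $\{0,\frac1{M-1},\dots,1\}$. These levels are more than $2\epsilon$ apart, so the output of an approximating network determines the target.

*Finitely many pieces.* Fix $L$. For each recurrent network there is a set $P$ of at most $R_L$ patterns such that any $L$ consecutive steps obey the affine formulas of some member of $P$. To see this, unfold $L$ steps, and approximate the biases by a sequence of biases as in the proof of Lemma 7. Along a subsequence the set $P$ of attained patterns is constant. For each perturbed network the closed regions cover $\mathbb R^N$. For a given input, one pattern is valid infinitely often, and its formulas remain valid in the limit.

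The number of possible sets $P$ depends only on $N$, $L$, and $p$. Hence $T=mL$ steps of all networks together are described by $O(R_L^m)$ patterns. For each of them, the outputs at times $1,\dots,T$ are polynomials of degree at most $T+2$ in the $N^2+3N+1$ parameters $W,\theta,y,a,a_0$.

Compare these outputs with the midpoints between the levels. By (1), the number of resulting sign vectors is polynomial in $T$. All $M^T$ target words must occur, so $m\to\infty$ gives $M^L\le R_L$. Then $L\to\infty$ gives the claim.

*Bounded smooth functions.* Here we pass through the topological entropy $h$. Choose $r>\sup|\sigma|$ and put $Q=[-r,r]^N$. For $B\in\mathbb N$ let $\Theta_B$ be the set of parameters $\vartheta=(W,\theta,a,a_0)$ with entries bounded by $B$, and let $F_\vartheta(x)=\sigma(Wx+\theta)$.

The targets $(f(t))_{t\ge1}$ which are approximated with $\vartheta\in\Theta_B$ and $x_1\in Q$ form a closed set. By Baire's theorem, one of these sets contains all continuations of some finite word. Since the output is uniformly continuous on $\Theta_B\times Q$, the mapping $(\vartheta,x)\mapsto(\vartheta,F_\vartheta(x))$ has entropy at least $\log M$.

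By [5](Theorem 17), the entropy of a continuous mapping on a compact metric space is at most the entropy of a factor plus the supremum of the entropies of the fibers. The identity on $\Theta_B$ is a factor of entropy 0. It remains to prove $h(F|_Q)\le Nc^*(\sigma)$ for a single $F=F_\vartheta$.

Let $\psi(\xi)=(r\sin\xi_i)_i$ map the torus $(\mathbb R/2\pi\mathbb Z)^N$ onto $Q$. The smooth torus mapping $G=\arcsin(F\circ\psi/r)$ has $F|_Q$ as a factor, and $G^L=\arcsin(F^L\circ\psi/r)$. For a $C^\infty$ mapping of a compact Riemannian manifold, Kozlovski's formula [13] states
$$h(G)=\lim_{L\to\infty}\frac1L\log\int\|(DG^L)^\wedge\|\,d\xi,$$
where $\wedge$ denotes the induced mapping on the full exterior algebra. Up to constants independent of $L$, the integrand is the sum of the absolute values of all minors of $DG^L$.

The minor with rows $I$ and columns $J$ is bounded by a constant times
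$$\Big|\det\frac{\partial(F^L)_I}{\partial x_J}(\psi(\xi))\Big|\prod_{j\in J}|\cos\xi_j|.$$
Assume $h(G)>0$. Substitute $x_j=r\sin\xi_j$ for $j\in J$. We find nonempty sets $I,J$ and fixed values of the coordinates outside $J$ such that
$$\int_{[-r,r]^J}\Big|\det\frac{\partial(F^L)_I}{\partial x_J}\Big|\,dx_J\ge2^{L(h(G)-o(1))}.$$
The image lies in a fixed cube. By the area formula and Sard's theorem, some regular value has at least $2^{L(h(G)-o(1))}$ preimages. These are regular zeros of a layered system with $NL$ neurons. Hence $h(F|_Q)\le h(G)\le Nc^*(\sigma)$. □

The capacity can be infinite, so no growing lower bound holds for all squashing functions. The following example adapts a construction of Sontag [19].

**Example:** For small $\eta>0$ the function $\sigma(x)=\operatorname{sgd}(x)+\eta e^{-x^2}\cos x$ is an analytic squashing function. The system
$$\sigma(u)+\sigma(-u)-1=2\eta e^{-u^2}\cos u$$
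has infinitely many equally spaced regular zeros. By Lemma 3, two neurons are sufficient for every accuracy. □

## 4 Piecewise linear activation functions

Theorem 8 gives $c(\sigma)\le\log p$ for a function with $p$ pieces. Equality holds if all pieces cross a common level. For example, $\sigma(x)=|x|$ needs exactly $(1+o(1))\log(1/\epsilon)$ neurons.

For large $p$, monotonicity costs about one half of this capacity. The reason is that zeros can be counted from either end of the network. Counting from the input shows that many zeros require many unknowns. Counting from the output shows that they require few equations.

**Theorem 9** *Every monotonous function with $p$ pieces satisfies*
$$c(\sigma)\le\log\big(2\sqrt{p-1}\big).$$
*For $p\ge7$, the supremum of $c(\sigma)$ over the squashing functions with $p$ pieces is at least $\log(2\sqrt{p-6})$.*

**Proof:** In dimension $d$, any $n$ families of $p-1$ parallel hyperplanes determine at most
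$$A(n,d)=\sum_{j\le d}\binom nj(p-1)^j\le s^{-d}\big(1+(p-1)s\big)^n\qquad(0<s\le1)\tag{3}$$
open cells. This follows by the usual induction, because the last family adds at most $(p-1)A(n-1,d-1)$ cells.

Consider a layered system with $M\ge1$ regular zeros. Let $d_k$ be the number of components of $\Phi$ with $k(j)\ge k$. We count the patterns of the zeros in two ways.

First fix a pattern on the layers $1,\dots,k-1$ which occurs at some regular zero. Under its formulas, the $d-d_k$ equations with $k(j)<k$ are affine in $u$, and by regularity they are independent. They define an affine space of dimension $d_k$, on which the net inputs of layer $k$ are affine. Hence at most $A(n_k,d_k)$ patterns are possible for layer $k$, and
$$M\le\prod_kA(n_k,d_k).\tag{4}$$

Now fix a pattern on the layers $k+1,\dots,L$ which occurs at some regular zero. Under its formulas, the $d_k$ equations with $k(j)\ge k$ are affine in $v_k$. They are independent, since their derivatives with respect to $u$ are independent. So at every zero with this pattern, $v_k$ lies in a fixed affine space
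$$V\subset\mathbb R^{n_k},\qquad\dim V=n_k-d_k.\tag{5}$$
We may assume that $\sigma$ is strictly monotonous, because adding a small multiple of the identity preserves the $M$ regular zeros. Then the pattern of layer $k$ is determined by the position of the components of $v_k$ relative to the values of $\sigma$ at the breakpoints. Hence
$$M\le\prod_kA(n_k,n_k-d_k).$$
Multiply this by (4) and use (3) with $s=1/(p-1)$. The numbers $d_k$ cancel, and $M^2\le(4(p-1))^n$ remains.

For the lower bound put $m=p-6$. Let $g$ be a zigzag function which vanishes outside $[-1,1]$, has $m+2$ pieces in this interval, and has $m$ regular zeros. Define $\sigma(x)=\frac12+\frac x{2R}+\eta g(x)$ on $[-R,R]$, with the constant values 0 and 1 outside. For $R>1$ and small $\eta>0$ this is a squashing function with $p$ pieces.

Choose a $2d\times d$ matrix $W$ whose maximal minors are all nonzero. Let $B$ be a $d\times2d$ matrix whose kernel is the range of $W$. Its maximal minors are nonzero as well, since a nonzero vector in this range has fewer than $d$ vanishing components.

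Choose $\theta$ such that no $d+1$ components of $Wu+\theta$ vanish simultaneously, and multiply it by a large factor. Then, whenever $d$ components lie in $[-1,1]$, all others lie outside this interval. Choose $R$ so large that these others lie in $(-R,R)$, and choose $\eta$ afterwards. Near all these points, $BW=0$ gives
$$\Phi(u):=B\Big(\sigma(Wu+\theta)-\tfrac12\mathbf 1-\tfrac1{2R}\theta\Big)=\eta\,B\,g(Wu+\theta).$$
Select a set $S$ of $d$ neurons, and prescribe a regular zero of $g$ as the net input of each. This determines a zero of $\Phi$ with the invertible Jacobian $\eta B_S\operatorname{diag}(g')W_S$. We obtain $\binom{2d}dm^d$ different regular zeros with $2d$ neurons. Let $d\to\infty$. □

In particular, the semilinear function needs at least $\frac23\log(1/(2\epsilon))$ neurons. Together with Corollary 6, this determines the best bound which is valid for all continuous squashing functions up to a factor less than 2.

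For the rectifier, Theorem 9 gives only the trivial bound of one bit. However, its flat piece turns the second count into a question about the faces of a polytope.

**Theorem 10** *The rectifier satisfies*
$$\tfrac23\le c(\sigma)\le\tfrac12\log\big(\sqrt5+\tfrac53\big)<0.983.$$
*Hence it needs at least $1.018\log(1/(2\epsilon))$ neurons and at most $(1.5+o(1))\log(1/\epsilon)$.*

**Proof:** As observed in [18], three neurons can fold four intervals. Indeed, $\frac92-2(2-u)_+-3u_++2(u-1)_+$ has four regular zeros.

For the upper bound consider a system with $M$ regular zeros. The pattern of a layer is the support of its output. So in (5) the number of possible patterns is at most the number of nonempty faces of the polyhedron $V\cap[0,\infty)^{n_k}$.

After a generic small change of the constant terms of $\Phi$, the zeros persist, and each of these finitely many polyhedra is empty or simple of dimension $D=n_k-d_k$. Intersect it with a half space $\sum_iv_i\le R$, where $R$ is large and generic. This loses no face and gives a simple polytope with at most $n_k+1$ facets.

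A simple $D$-polytope with $h$-vector $(h_0,\dots,h_D)$ has $\sum_jh_j2^j$ nonempty faces, and $h_j=h_{D-j}$. If it has at most $D+d_k+1$ facets, the upper bound theorem [16] states $h_j\le\binom{d_k+j}j$. For $j\le D/2$ we have $2^{D-j}\le5^{D/2}(2/5)^j$. The number of faces is therefore at most
$$2\sum_{j\le D/2}\binom{d_k+j}j2^{D-j}\le2\cdot5^{D/2}\Big(\frac53\Big)^{d_k+1}=\frac{10}3\,5^{n_k/2}\Big(\frac{\sqrt5}3\Big)^{d_k}.$$
The product of these numbers over all layers bounds $M$. Multiply by (4), using (3) with $p=2$ and $s=\sqrt5/3$. This gives
$$M^2\le(10/3)^L\big(\sqrt5+\tfrac53\big)^n.$$
Finally, apply this inequality to $m$ parallel copies of the system. They have $L$ layers, $mn$ neurons, and $M^m$ regular zeros. The factor $(10/3)^L$ disappears for $m\to\infty$. □

Lemma 7 translates this into a statement about feedforward networks.

**Corollary 11** *A rectifier network with $L$ consecutively connected layers of width $N$ attains at most $(2eL)^N2^{0.983NL}$ patterns, whatever its input dimension. For $L\ge1000$ this is at most $2^{0.996NL}$.*

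For input dimension at least $N$, the upper bounds in [9, 17, 18] have the form $2^{(N-o(N))L}$. Corollary 11 improves the leading constant of the exponent.

So far all neurons were allowed to carry context. In Hammer's construction the entire context passes through one real number. More generally, let the recursive part consist of one hidden layer with $N$ rectifier neurons and $l$ linear outputs which are fed back. The number $l$ is the **encoding dimension**. We now allow an arbitrary feedforward rectifier network, which is not counted, to compute the output from the context in $\mathbb R^l$. In this situation the leading constant can be determined.

**Theorem 12** *For fixed encoding dimension $l$, the least $N$ which is sufficient to approximate every $f:\{1\}^*\to[0,1]$ with accuracy $\epsilon$ is*
$$(1+o(1))\Big(\frac{l!}{2\epsilon}\Big)^{1/l}\qquad(\epsilon\to0).$$

**Proof:** Put $M=\lceil1/(2\epsilon)\rceil$ and $A=\sum_{j\le l}\binom Nj$.

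For fixed weights, $A$ closed regions cover the context space. Fix the architecture of the feedforward part. As in Theorem 8, all networks together need only $O(A^T)$ patterns of the recursive part for $T$ steps. Given such a pattern, the target word is determined by the signs of $O(T)$ polynomials of degree $O(T)$ in the parameters. These polynomials are the net inputs of the feedforward part and the differences between its output and the midpoints, for all of its patterns and all times.

If $A<M$, then (1) shows that the approximable targets have measure 0 among the sequences over $M$ levels, with the uniform product measure. There are countably many architectures. Hence $A\ge M$, which is the lower bound.

For the upper bound we construct a system with one layer and $(1-o(1))N^l/l!$ regular zeros. The idea is to read the context as a polynomial, whose $l$ roots are all folded by the same $N$ neurons. Put
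$$P_u(t)=t^l+\sum_{j=1}^lu_jt^{j-1},\qquad G_m(t)=t^2(1-t)^2\,t^m\,(P_u(t))_+$$
on $[0,1]$, and $G_m=0$ elsewhere. Define
$$\Phi_m(u)=\sum_{i=1}^N(-1)^iG_m(i/N)\qquad(0\le m<l).$$
Fix $\eta>0$. Assume that $P_u$ has roots $r_1<\dots<r_l$ in $[\eta,1-\eta]$ which are at least $\eta$ apart. As a distribution, $G_m''$ is the sum of a function of uniformly bounded variation and of point masses
$$V_{mj}(r)=r_j^2(1-r_j)^2\,r_j^m\,|P_u'(r_j)|$$
at the roots.

Let $Z$ be the triangular wave which interpolates $Z(i)=-(-1)^i/4$ linearly. It satisfies $Z''=\sum_i(-1)^i\delta_i$ and has a bounded primitive. Integration by parts gives, uniformly in the roots,
$$N\Phi_m(u)=\int G_m''(t)Z(Nt)\,dt=\sum_jV_{mj}(r)Z(Nr_j)+O(1/N).$$
The matrix $V(r)$ is a Vandermonde matrix times a positive diagonal matrix, so its inverse is bounded in terms of $\eta$ and $l$.

Consider a box $\prod_j[i_j/N,(i_j+1)/N]$ of admissible roots. For large $N$ and sufficiently small $w\in\mathbb R^l$, component $j$ of $NV(r)^{-1}(\Phi-w)$ is close to $1/4$ on one face in direction $j$ and close to $-1/4$ on the other. By the Poincaré–Miranda theorem, $\Phi-w$ has a zero in the interior of the box. For generic $w$ all its zeros are regular, since $\Phi$ is piecewise affine. There are $(1-O(\eta))N^l/l!$ such boxes, and $\eta$ is arbitrary.

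Apply Lemma 3 to $M$ of these zeros. The recursion is $u_{t+1}=K(\Phi(u_t)-w)$, so it has encoding dimension $l$. Let the feedforward part take the value $(2i-1)/(2M)$ near the $i$th zero. A piecewise linear function of a generic linear functional does this. The error is at most $1/(2M)\le\epsilon$. □

Composing $L$ copies of this layer gives at least $((1-o(1))N^l/l!)^L$ linear regions in input dimension $l$, where $o(1)$ refers to $N\to\infty$ and is independent of $L$. This matches the hyperplane bound $A^L$. The coordinatewise constructions of [17, 18] give about $(N/l)^l$ per layer instead of $N^l/l!$.

## 5 The standard sigmoidal function

We return to the networks of Definition 1. As explained in the introduction, $O(\log(1/\epsilon))$ sigmoidal neurons with bounded weights are sufficient. Large weights can help only very slowly.

**Theorem 13** *Assume that $N$ standard sigmoidal neurons are sufficient for accuracy $\epsilon$, with all entries of $W$ and $a$ bounded in absolute value by $B\ge2$. For small $\epsilon$ and an absolute constant $\kappa>0$,*
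$$N\ge\kappa\,\frac{\log(1/\epsilon)}{\log\log(B/\epsilon)}.$$

**Proof:** We may assume $N\le\log(1/\epsilon)$. Let $q=N^2+3N+1$ be the number of parameters, and put
$$T=2q,\qquad\delta=\frac{\epsilon}{T(NB)^{T+1}},\qquad\Lambda=\ln(1/\delta).$$
Let $E$ be a Taylor polynomial of $e^z$ of even degree $D=O(\Lambda)$ with error at most $\delta$ on $[-\Lambda,\Lambda]$. It is positive on $\mathbb R$. Replace sgd by $E/(1+E)$ on this interval, and by 0 or 1 outside. The activation changes by at most $\delta$. Since sgd is 1-Lipschitz, the first $T$ outputs change by at most $\epsilon$. So they still determine targets with $M=\lfloor1/(5\epsilon)\rfloor$ equally spaced levels.

Fix one of the three formulas for each neuron and each time. The $NT$ activations are then rational functions of the parameters. Their graph is a variety of dimension $q$ in $\mathbb R^{q+NT}$, defined by polynomials of degree at most $2D+1$. By (1),
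$$M^T\le3^{NT}(4MT+1)^q(4D+2)^{q+NT}.$$
Since $T=2q$, this gives $M\le5T(12D+6)^{2N+1}$. Finally, $\log D=O(\log\log(B/\epsilon))$. □

To remove the restriction on the weights and the denominator, one would have to improve a classical bound. Let $X(t)$ be the maximum number of nondegenerate solutions in $(0,\infty)^d$ of a system of $d$ real polynomial equations with at most $t$ different monomials altogether. Here $d$ and the degrees are arbitrary.

Khovanskii [11] proved $X(t)\le2^{O(t^2)}$. The later bounds in [4, 14] retain a quadratic exponent, and to our knowledge it is open whether $X(t)\le2^{O(t)}$.

**Theorem 14** *If $X(t)\le2^{O(t)}$, then $N_{\rm sgd}(\epsilon)=\Theta(\log(1/\epsilon))$. Otherwise $N_{\rm sgd}(\epsilon)=o(\log(1/\epsilon))$.*

**Proof:** By Corollary 6 and Theorem 8, it is sufficient to show that $c(\operatorname{sgd})$ is finite if and only if $X(t)\le2^{O(t)}$.

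In logarithmic coordinates, a polynomial system consists of linear combinations of $t$ functions $e^{\alpha\cdot u}$. For $K\to\infty$ we have $e^K\operatorname{sgd}(z-K)\to e^z$ locally in $C^1$. So its nondegenerate solutions give regular zeros of a layered system with $t$ neurons, and $X(t)\le2^{c(\operatorname{sgd})t}$.

Conversely, take a layered system with $n$ neurons and $M\ge1$ regular zeros. Regularity implies $d\le n$. After a translation, these zeros have positive coordinates. Replace $\operatorname{sgd}(z)$ by $w^K/(1+w^K)$ with $w=1+z/K$. For a large integer $K$ the zeros persist, and all values $w$ are positive there.

For each neuron introduce two unknowns $v,w$ and the equations
$$K(w-1)=z,\qquad v(1+w^K)=w^K,$$
where $z$ is its net input, written as an affine function of the previous layer. These equations determine the new unknowns successively, with an invertible triangular Jacobian. Together with $\Phi=0$ they therefore have at least $M$ nondegenerate positive solutions. The only monomials are 1, the $u_j$, and $v,w,w^K,vw^K$ for each neuron. Hence $M\le X(5n+1)$. □

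## 6 Conclusion

For piecewise linear and bounded smooth activations, the cost of approximating all bounded mappings on unary sequences has been identified: in the limit, each neuron contributes $c(\sigma)$ bits of accuracy. A linear output and the choice of the initial context attain this rate, and adapting all weights to the target cannot exceed it.

The shape of the activation function matters. With $p$ pieces, the best squashing functions reach the factor $2\sqrt{p-O(1)}$ per neuron instead of $p$. The rectifier is strictly weaker than the absolute value, although both have two pieces. For fixed encoding dimension, on the other hand, almost all of its linear regions can be used.

Two questions remain open. The exact capacities of the rectifier and of the semilinear function are only bounded here. For the standard sigmoidal function even the finiteness of the capacity is undecided, and by Theorem 14 it is the same question as the existence of a single exponential fewnomial bound.
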